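# THE BEST NONLOCAL RATE EXPONENT OF THE HEAVY-BALL METHOD WITH BOUNDED STEPS AND BOUNDED MOMENTUM PRODUCTS

Claude

*Autonomous unpublished manuscript*

A convex functional $f$ on a real Hilbert space can be minimized by the heavy-ball method

$$x^{n+1}=x^n-\alpha_n\nabla f(x^n)+\beta_n(x^n-x^{n-1}),\qquad x^{-1}=x^0. \tag{1}$$

Let $\mathcal F(m,M)$ be the class of $m$-strongly convex functionals with $M$-Lipschitz gradient and a minimum point $x^*$, and put $\kappa=M/m$. Polyak [1] showed that suitable constant parameters reduce the number of iterations from order $\kappa$ to order $\sqrt\kappa$ near a minimum at which $f$ is twice differentiable. He pointed out two gaps in the theory: nonlocal theorems, and nonlinear and nonstationary methods. For (1) these combine into one question. How fast can the method converge on the whole class if $\alpha_n,\beta_n$ may be chosen afresh at each step, by any rule?

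For constant parameters the answer is known. Polyak's tuning can cycle [2], and no tuning improves on the order $\kappa$ [3] (see also [4]). Nesterov's method [5] has order $\sqrt\kappa$, and error $O(N^{-2})$ after $N$ steps when $m=0$, but it is not of the form (1). Ma and Zhang [6] proved that no deterministic schedule fixed in advance gives (1) the rate $O(N^{-2})$. Such a bound does not apply to random or adaptive rules. He and Zhang [7] obtained the rate $O(N^{-3/2})$ with random schedules.

Put $\pi(l,n)=\beta_{l+1}\cdots\beta_n$ and $\pi(n,n)=1$. We call a sequence of parameters *$\Lambda$-admissible* if

$$0\le\alpha_n\le\Lambda/M,\qquad \beta_n\ge0,\qquad \pi(l,n)\le\Lambda\quad(l\le n). \tag{2}$$

Every sequence in Polyak's range $0\le\beta_n<1$, $0<\alpha_n<2(1+\beta_n)/M$ is 4-admissible. Restarts and values $\beta_n>1$ are also allowed.

We answer the question for admissible parameters, with $\Lambda$ either a constant $\ge2$ or growing more slowly than any power of $N$ or $\kappa$.

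* On $\mathcal F(0,M)$ the best error after $N$ steps is $N^{-3/2+o(1)}$.
* On $\mathcal F(m,M)$ the best ratio in an estimate $\mathbb E\|x^n-x^*\|\le C(\kappa)q^n\|x^0-x^*\|$, with $C(\kappa)$ polynomial, is $q=1-\kappa^{-2/3+o(1)}$.

The main results are the lower bounds, Theorems 1 and 2. In each of them a single functional is bad for *all* admissible sequences. They therefore cover randomization, feedback, line searches, and even rules that know $f$ completely, provided that the resulting parameters satisfy (2). The dimension is unrestricted. Theorem 3 attains both exponents with a 2-admissible random schedule. The upper exponent $3/2$, and the idea of reaching it by a random time grid, are due to [7].

## 1. Lower bounds for an arbitrary rule

We first prove some auxiliary statements. Take $M=1$ and put

$$\sigma_n=\sum_{l\le n}\alpha_l\pi(l,n),\qquad S_n=\sum_{l<n}\sigma_l .$$

The number $S_N$ measures the progress of (1) along a gentle slope. If $S_N\gg N^{3/2}$, we shall find an interval of time with almost no friction on which $\sum\alpha_n^2$ is large. On this interval a rough force acts like a sequence of independent kicks. A chain of oscillators, each shaken by the preceding one, then gains a large factor at every link.

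Fix $0<\varepsilon<1/2$ and $p\ge1$, and put $J=\lceil(2p+40)/\varepsilon\rceil$. Let $\eta>0$ be small in terms of $\varepsilon,p$, and let $N$ be large in terms of $\varepsilon,p,\eta$. Put

$$m=N^{-3/2-\varepsilon},\quad Q=N^\varepsilon,\quad \Lambda=\lceil N^\eta\rceil,\quad K=\lceil3/\eta\rceil,\quad P=(J+1)^2+1 .$$

We write $A\lesssim B$ if $A\le\Lambda^cB$ with $c$ depending only on $J$. This absorbs powers of $\log N$ and constants depending on $\eta$. Only finitely many exponents $c$ occur, so we can choose $\eta$ to make every such $\Lambda^c$ at most $N^{\varepsilon/10}$. In Lemmas 1–5 the sequence $(\alpha_n,\beta_n)_{n<N}$ is $\Lambda$-admissible, and all estimates are uniform in this sequence.

**Lemma 1.** *Let $u^n$ be the iterates (1) for the function $mu^2$, with $u^0=1$. If $mS_N\le1/10$, then $u^n\ge4/5$ for all $n\le N$. Otherwise there are $a<b<N$ and numbers $h_l,w_l$, $a\le l\le b$, such that*

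$$\alpha_l=h_lw_l,\qquad \beta_l=\frac{h_l}{h_{l-1}}\ \ (l>a),\qquad \frac1{2\Lambda}\le h_l\le\Lambda,\qquad Q\le\sum_{l=a}^bw_l^2\le2Q,$$

$$1=u^0\ge\dots\ge u^b\ge4/5,\qquad u^l-u^{l+1}\ge N^{-4}\quad(a\le l<b).$$

*Proof.* For any functional, (1) gives

$$x^{n+1}-x^n=-\sum_{l\le n}\alpha_l\pi(l,n)\nabla f(x^l). \tag{3}$$

By induction, as long as $mS_n\le1/10$, we have $u^n\ge1-2mS_n\ge4/5$ and $u^l-u^{l+1}\ge m\sigma_l$ for $l<n$. This proves the first assertion.

Otherwise let $n'$ be the last index with $mS_{n'}\le1/10$. Since $\sigma_l\le N\Lambda^2=o(1/m)$, we have $S_{n'}\ge1/(20m)$. Hence $\sigma_n\ge N^{1/2+\varepsilon}/20$ for some $n<n'$.

The terms of $\sigma_n$ with $\pi(l,n)\le1/N$ contribute at most $\Lambda$. Sort the others by the dyadic size of $\pi(l,n)$. One class has $\sum\alpha_l\gtrsim N^{1/2+\varepsilon}$. Let $a,b$ be its first and last indices, and put $h_l=\pi(a,l)$, $w_l=\alpha_l/h_l$. For $a\le l\le b$ we have $\pi(l,n)\le\Lambda\pi(b,n)\le2\Lambda\pi(a,n)$, so $h_l\ge1/(2\Lambda)$. Thus $w_l\lesssim1$, and $\sum w_l^2\gtrsim N^{2\varepsilon}$ by the Cauchy inequality.

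Move $a$ to the first index with $w_a\ge1/N$, keeping $h_l,w_l$ unchanged. Then decrease $b$ until the sum lies in $[Q,2Q]$. On the remaining interval $\sigma_l\ge w_ah_l\ge N^{-2}$, and $m\ge N^{-2}$. ∎

Suppose now that $mS_N>1/10$. If the component of the gradient along a coordinate $y$ is $\lambda y^l+\varphi_l$, then (1) becomes

$$\frac{y^{l+1}-y^l}{h_l}-\frac{y^l-y^{l-1}}{h_{l-1}}=-w_l(\lambda y^l+\varphi_l),\qquad a<l\le b. \tag{4}$$

Let $s(l,\cdot)=s_\lambda(l,\cdot)$ be the solution of the homogeneous equation with $s(l,l)=0$, $s(l,l+1)=h_l$. For two independent solutions the Wronskian $W=(y_ly'_{l+1}-y_{l+1}y'_l)/h_l$ is constant, and

$$s(l,n)=(y_ly'_n-y_ny'_l)/W. \tag{5}$$

A coordinate which starts at zero and is forced only after time $a$ equals

$$y^n=-\sum_{a<l<n}w_l\varphi_l\,s(l,n). \tag{6}$$

The *weight* of a set of indices is the sum of $w_l^2$ over it.

**Lemma 2.** *There are a set $\mathcal T\subset(a,b]$ of weight $\gtrsim Q$ and numbers $\bar w\ge1/N$, $1\le\rho\le2N$ with the following properties. On $\mathcal T$ we have $\bar w\le w_l\le2\bar w$. The part of $\mathcal T$ in any interval of length $\rho$ has weight $\lesssim1$. If $\lambda$ is uniform on $[1/8,1/4]$, then for fixed indices in $[a,b]$ each of the following holds with probability at least $1-1/\Lambda$:*

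$$|s(k,n)|\gtrsim1\qquad(k<n), \tag{7}$$

$$|s(k,n)|\gtrsim\rho\qquad(k,n\in\mathcal T,\ n-k\ge\rho), \tag{8}$$

$$|s(k,l)s(l,n)|\le\Lambda^4\rho\,|s(k,n)|\qquad(l\in\mathcal T,\ k\le l-\rho,\ n\ge l+\rho). \tag{9}$$

*Proof.* For $l>a$ with $w_l\ge1/N$, let $\rho_l$ be the least of $1,2,4,\dots$ such that $\rho_l\sum_{|t-l|<\rho_l}w_t\ge1$, the sum being taken within $[a,b]$. Sort these indices by $\rho_l$ and by the dyadic size of $w_l$, and let $\mathcal T$ be the class of largest weight. If its common value $\rho$ is at least 2, then

$$\sum_{|t-l|<\rho/2}w_t<2/\rho\qquad(l\in\mathcal T). \tag{10}$$

Together with $w_l\lesssim1$, this proves the assertion about intervals.

On sequences $y_k,\dots,y_n$ consider the quadratic forms

$$\mathcal K(y)=\sum_{k\le t<n}\frac{(y_{t+1}-y_t)^2}{h_t},\qquad \mathcal M(y)=\sum_{k<t<n}w_ty_t^2,\qquad \mathcal B=\mathcal K-\lambda\mathcal M,$$

and put $\|y\|_*^2=\mathcal K(y)+\mathcal M(y)$. Among sequences vanishing at both ends, choose a basis $e_r$ which is orthonormal for $\|\cdot\|_*$ and diagonalizes $\mathcal M$. Put $\mu_r=\mathcal M(e_r)$ and $d_r=\mathcal B(e_r)=1-(1+\lambda)\mu_r$.

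For any numbers $c_r\ge0$ independent of $\lambda$,

$$\mathbb P\Big(\sum c_r/|d_r|>\Lambda^2\sum c_r\Big)\le1/\Lambda. \tag{11}$$

Indeed, $d_r\ge3/8$ if $\mu_r\le1/2$. Otherwise $|d_r|$ is at least half the distance from $\lambda$ to the zero of $d_r$. The $N^{-2}$-neighbourhoods of these zeros have total probability at most $16/N$. Outside them the integral of the sum is $O(\log N)\sum c_r$, and Markov's inequality gives (11).

The diagonal of the Green function of (4), with zero values at $k$ and $n$, is

$$\frac{s(k,l)s(l,n)}{s(k,n)}=\sum_r\frac{e_r(l)^2}{d_r}.$$

In the situation of (9), $y_l^2\le2y_t^2+2\Lambda\rho\,\mathcal K(y)$ for $|t-l|<\rho$. Averaging with the weights $w_t$ gives $y_l^2\le2\Lambda\rho\|y\|_*^2$. Hence $\sum e_r(l)^2\le2\Lambda\rho$, and (11) gives (9).

Let $y,y'$ have the end values $(1,0)$ and $(0,1)$. The solution with the end values of $y$ is $y-\sum\mathcal B(y,e_r)e_r/d_r$, and similarly for $y'$. Summation by parts shows that $\mathcal B$ takes the value $-1/s(k,n)$ on this pair of solutions. Thus

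$$-\frac1{s(k,n)}=\mathcal B(y,y')-\sum_r\frac{\mathcal B(y,e_r)\mathcal B(y',e_r)}{d_r}.$$

We have $|\mathcal B(y,e_r)|\le|\mathcal K(y,e_r)|+|\mathcal M(y,e_r)|$. These bounds do not depend on $\lambda$, and their squares sum to at most $4\|y\|_*^2$. By (11), $1/|s(k,n)|\lesssim\|y\|_*\|y'\|_*$ with the required probability.

For (7) take the indicators of the two ends. For (8) take $y_t=(1-2(t-k)/\rho)_+$ and its reflection. By (10), their squared norms are $\lesssim1/\rho$. ∎

Let $\lambda_1,\dots,\lambda_K$ be independent and uniform on $[1/8,1/4]$, and write $s_i=s_{\lambda_i}$. A *$\Lambda$-adic interval* is an interval $[r\Lambda^{-t},(r+1)\Lambda^{-t})\subset[0,1)$ with integers $r,t\ge0$. Its $\Lambda$ equal parts are its *children*.

**Lemma 3.** *At least one of the following holds.*

(A) *There are $k<n$ in $\mathcal T$ such that $|s_1(k,n)|\ge N^{p+20}$ with probability at least $1/2$.*

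(B) *There are children $I_1>\dots>I_P$ of a $\Lambda$-adic interval of length at least $N^{-4}$, and sets $\mathcal T_k\subset\{l\in\mathcal T:u^l\in I_k\}$ of weight $\gtrsim Q$, such that the following holds with probability bounded away from zero. There are vectors $\xi^i_n\in\mathbb R^2$, $a\le n\le b$, with $s_i(l,n)=\det(\xi_l^i,\xi_n^i)$, and, writing $r_n=\max_i|\xi_n^i|$:*

* (B1) *$\max_i|s_i(l,n)|\gtrsim1$ for all $l\ne n$;*
* (B2) *$r_l\lesssim\sqrt\rho$ on subsets $\mathcal T'_k$ having at least $0.99$ of the weight of $\mathcal T_k$;*
* (B3) *the pairs $l,l'\in\mathcal T_k$ with $\min_i|s_i(l,l')|\gtrsim\rho$ have at least $0.99$ of the product weight, for every $k$.*

*Proof.* Put $R=\lceil(p+20)/\eta\rceil$. Choose $n_0<\dots<n_R$ in $\mathcal T$ so that the part of $\mathcal T$ between any two neighbours has weight $\gtrsim Q$. By Lemma 2, neighbours are more than $2\rho$ apart. Consider the $R$ events

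$$|s(n_{t-1},n_t)|\le\Lambda^5\rho. \tag{12}$$

Suppose that each has probability less than $1/(4R)$. With probability at least $1/2$, none of them occurs and (9) holds for all triples $n_0<n_{t-1}<n_t$. Then $|s(n_0,n_t)|\ge\Lambda^t$ by induction, which gives (A).

Otherwise fix $t$ for which (12) has probability at least $1/(4R)$, and write $n_-=n_{t-1}$, $n_+=n_t$. The set $\mathcal T^*=\mathcal T\cap[n_-+\rho,n_+-\rho]$ has weight $\gtrsim Q$. Place the mass $w_l^2$ at $u^l$ for each $l\in\mathcal T^*$.

Descend from $[0,1)$ as follows. Stop if at least $P$ children each have a fraction $1/(2\Lambda)$ or more of the current mass. Otherwise pass to a child having a fraction at least $1/(2P)$; such a child exists. The first $5/\eta$ steps lose only a constant factor, whereas an interval shorter than $N^{-4}$ has mass $\lesssim1$. So the descent stops at length at least $N^{-4}$. This gives the $I_k$, and we put $\mathcal T_k=\{l\in\mathcal T^*:u^l\in I_k\}$.

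All $\lambda_i$ satisfy (12) with probability at least $(4R)^{-K}$. Each further event below has probability $1-o(1)$.

By (7), (B1) fails with probability at most $N^2\Lambda^{-K}$. Property (B3) follows from (8) and Markov's inequality, since pairs closer than $\rho$ have relative weight $o(1)$. In the same way, for all $i$ and all $l$ in a subset $\mathcal T'_k$ of the required weight, (8) holds for the three pairs from $n_-,l,n_+$ and (9) holds for this triple. With (12) this gives

$$|s_i(n_-,l)|+|s_i(l,n_+)|\lesssim\rho\lesssim|s_i(n_-,n_+)|.$$

Put $\xi_n^i=(s_i(n_-,n),\pm s_i(n_+,n))/|s_i(n_-,n_+)|^{1/2}$, with the sign of $s_i(n_-,n_+)$. Then (B2) holds, and (5) gives the determinant formula. ∎

We now construct the functional. It depends on $N,\varepsilon,p,\eta$, but not on the parameters of the method.

*Variables.* Put $z_{-1}=Y_{-1}=u\in\mathbb R$. At each *level* $j=0,\dots,J$ there is a vector $z_j$ made of blocks $Z_{j\nu}\in\mathbb R^{K^2}$, $j\le\nu\le J$. We call $Y_j=Z_{jj}$ the *clock* and the other blocks *gates*. Let $L$ be the diagonal operator which has each $\lambda_i$ exactly $K$ times in every block.

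*Label.* Put $\delta_0=N^{-5}$. A label consists of:

* a set $U_0\subset[1/2,2]$ which is a union of one or two intervals $[r\delta_0,(r+3)\delta_0]$, $r\in\mathbb Z$;
* sets $U_1,\dots,U_J$, either all empty or of the form $[1/2,c_\nu]$, where the $c_\nu$ are right ends of children of one $\Lambda$-adic interval of length at least $N^{-4}$;
* powers of two $\delta_j\le\Delta_j$ in $[N^{-10},N^{J+3}]$, for $1\le j\le J$.

There are at most $N^{15}$ labels. We choose one uniformly at random.

*Cells and cutoffs.* Let $t_j$ be uniform in the unit cube of the space of $Y_{j-1}$. The *cells* for level $j$ are the preimages of the unit lattice cubes under $Y_{j-1}\mapsto Y_{j-1}/\delta_j+t_j$.

In dimensions $1$ and $K^2$, fix a smooth lattice-periodic function $\chi$ with values in $[0,1]$. It is to vanish near the faces of the lattice cubes and to equal 1 outside a fraction $1/(100(J+1))$ of their volume. Fix also a smooth function $\vartheta$ with values in $[0,1]$, equal to 1 for $|Z|_\infty\le1$ and to 0 for $|Z|_\infty\ge2$.

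Let $A_{0\nu}(u)=\chi(u/\delta_0+t_0)$ if the cell of $u$ lies in $U_\nu$, and $A_{0\nu}(u)=0$ otherwise. For $1\le j\le\nu\le J$ put

$$A_{j\nu}(z_{j-1})=\chi(Y_{j-1}/\delta_j+t_j)\,\vartheta(Y_{j-1}/\Delta_j)\,\big[1-\vartheta(Z_{j-1,\nu}/\delta_j)\big].$$

*Coupling.* Let $\Theta$ be a 4-periodic function of mean zero whose derivative is the triangular wave with slopes $\pm1$ and range $[-1,1]$. For each coordinate $y$ of $z_j$ and each cell for level $j$, take an independent *phase* $\theta$, uniform on $[0,4]$. With $\gamma_0=m/\Lambda$ and $\gamma_j=1/\Lambda$ for $j\ge1$, put

$$\psi_j(z_{j-1},z_j)=\gamma_j\delta_j^2\sum_{\nu=j}^JA_{j\nu}(z_{j-1})\sum_{y\text{ in }Z_{j\nu}}\Theta(y/\delta_j+\theta),$$

where $\theta$ is the phase belonging to $y$ and to the cell of $Y_{j-1}$.

*Space.* Let $\omega_{-1}$ consist of the $\lambda_i$, the $t_j$ and the label, and let $\omega_j$ consist of the phases of level $j$. All these are independent. Let $H$ be the Hilbert space of square-integrable $x=(z_{-1},\dots,z_J)$ in which $z_j$ depends only on $\omega_{-1},\dots,\omega_j$. Define

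$$f(x)=\mathbb E\Big[mu^2+\sum_{j=0}^J\Big(\tfrac12(Lz_j,z_j)+\psi_j(z_{j-1},z_j)\Big)\Big],\qquad x^0=(1,0,\dots,0). \tag{13}$$

Thus $f$ is one deterministic functional; the probability space only indexes its coordinates.

The gradient of $\psi_j$ has Lipschitz constant $O(\gamma_j)$, with a constant depending on $J,K$. Only $\psi_0$ involves $u$, and every $\psi_j$ vanishes near zero. Hence for large $N$ we have $f\in\mathcal F(m,1/2)$, $x^*=0$ and $f(0)=0$. The components of the gradient are

$$\nabla_jf=Lz_j+\partial_2\psi_j+\mathbb E[\partial_1\psi_{j+1}\mid\omega_{-1},\dots,\omega_j]. \tag{14}$$

Here $\psi_{J+1}=0$, and for $j=-1$ the first two terms are replaced by $2mu$.

The *reduced trajectory* is obtained from (1) by omitting the last term of (14). It can be computed level by level, and its first component is the sequence $u^n$ of Lemma 1. A time $n\le b$ is *active* for level $j$ if some $A_{j\nu}$ is nonzero at that time on the reduced trajectory. Level $j$ is *separated* if distinct active times correspond to distinct cells.

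**Lemma 4.** *On the event that all levels are separated, the true and reduced trajectories coincide up to time $b$.*

*Proof.* For $-1\le j\le J$, let $G_j$ be the event that the levels $0,\dots,\min(j+1,J)$ are separated. It depends only on $\omega_{-1},\dots,\omega_j$. We prove by induction on $n$, for all $j$ together, that on $G_j$ the components $z_{-1},\dots,z_j$ of the two trajectories agree up to time $n$. For the induction step it is enough to show that the last term of (14) vanishes on $G_j$ at time $n$.

Fix $j<J$ and a point of $G_j$. If $n$ is not active for level $j+1$, then the nonnegative functions $A_{j+1,\nu}$ vanish at $z_j^n$ together with their gradients.

Suppose that $n$ is active. Given $z_j^0,\dots,z_j^{n-1}$, the true values of $z_{j+1},\dots,z_J$ up to time $n$ are determined by (1) and (14). This recursion integrates only over $\omega_{j+2},\dots,\omega_J$. It uses $\omega_{j+1}$ only through the phases of cells occupied at earlier active times. The present cell is none of these, so $z_{j+1}^n$ does not depend on its phases. Since $\Theta$ has mean zero, integration over these phases annihilates $\partial_1\psi_{j+1}$. ∎

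**Lemma 5.** *If $mS_N>1/10$, then the iterates (1) for (13) satisfy $\|x^n\|\ge N^p$ at some $n<N$ with $\alpha_n\ge N^{-2}$.*

*Proof.* We shall find a label and a time $n\in\mathcal T$ with the following property. Given this label, with probability bounded away from zero, all levels are separated and some coordinate of the reduced trajectory at time $n$ has modulus at least $N^{p+11}$. Lemma 4 then gives $\|x^n\|^2\ge cN^{-15}N^{2p+22}$. Also $\alpha_n=h_nw_n\ge N^{-2}$ on $\mathcal T$. From now on we consider only the reduced trajectory.

Condition on the $\lambda_i$, the preceding levels and $t_j$, and suppose that level $j$ is separated. A coordinate of $Z_{j\nu}$ satisfies (4) with

$$\varphi_l=\gamma_j\delta_jA^l_{j\nu}\zeta_l,\qquad A^l_{j\nu}=A_{j\nu}(z_{j-1}^l),\qquad \zeta_l=\Theta'(y^l/\delta_j+\theta). \tag{15}$$

A new phase is used at every active time. Hence the $\zeta_l$ at active times are uniform on $[-1,1]$, and are independent over times and coordinates.

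*Case (A) of Lemma 3.* Let $U_0$ be one interval with $u^k$ in its middle third, and let the other $U_\nu$ be empty. Only the time $k$ can be active, and only for level 0. By (6), with probability bounded away from zero, a coordinate at time $n$ has modulus at least $\frac12\gamma_0\delta_0\bar wN^{p+20}\ge N^{p+11}$.

*Case (B).* Condition on values $\lambda_i$ satisfying (B1)–(B3). The label may depend on these values, since it is drawn independently of them and every label has probability at least $N^{-15}$.

We record two consequences of (B1)–(B3). First, for all $l\ne n$ in $[a,b]$,

$$r_n\gtrsim\rho^{-1/2},\qquad \max_i|\xi_n^i-\xi_l^i|\gtrsim1/r_l. \tag{16}$$

Both follow from (B1); for the first, pair $n$ with another element of $\mathcal T_1'$. Second, if $\mathcal S\subset\mathcal T'_k$ has at least half the weight of $\mathcal T_k$, then

$$\sum_{l\in\mathcal S}w_l^2\,\xi_l^i(\xi_l^i)^{\mathsf T}\gtrsim Q\rho\,I\qquad\text{for all }i. \tag{17}$$

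Indeed, the trace of this matrix is $\lesssim Q\rho$. Its determinant is $\frac12\sum_{l,l'\in\mathcal S}w_l^2w_{l'}^2s_i(l,l')^2\gtrsim Q^2\rho^2$.

The sets $\mathcal T_1,\dots,\mathcal T_P$ follow one another in time; we call them *periods*. Assign the period $k(\nu,j)=\nu(J+1)+j+1$ to the block $Z_{j\nu}$. Put $E_0=\gamma_0\delta_0\bar w$, $E_j=\gamma_j\delta_j\sqrt Q$ for $j\ge1$, and

$$\Gamma^i_{j\nu}(n)=(\gamma_j\delta_j)^2\sum_{a<l<n}(w_lA^l_{j\nu})^2\,\xi_l^i(\xi_l^i)^{\mathsf T}.$$

All times below are at most $b$. Call level $j$ *regular* if:

1. it is separated, its active times exceed $a$, and for $\nu\ge1$ the coefficient $A^l_{j\nu}$ vanishes through the end of period $k(\nu,0)-1$;
2. $\Gamma^i_{j\nu}(n)\gtrsim E_j^2\rho I$ for all $i,\nu$ and all $n$ after period $k(\nu,j)$;
3. $\Gamma^i_{jj}(n)\lesssim E_j^2\rho I$ for all $i,n$.

We choose the label level by level so that each level is regular with conditional probability at least $1/2$.

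*Level 0.* By (B2) and (B3), there are $l,l'\in\mathcal T'_1$ with $|s_i(l,l')|\gtrsim\rho$ for all $i$. Let $U_0$ consist of two intervals having $u^l,u^{l'}$ in their middle thirds. For $\nu\ge1$, let $c_\nu$ be the right end of $I_{k(\nu,0)}$. Property 1 follows from Lemma 1.

Apply Markov's inequality to the shift $t_0$. With probability at least $1/2$, the factor $\chi$ equals 1 at the times $l,l'$ and on at least $0.9$ of the weight of every $\mathcal T'_{k(\nu,0)}$, $\nu\ge1$. At most one time of such a period has its cell outside $U_\nu$. Hence (17) gives property 2 for the gates. The matrix of the clock has only the two terms $l,l'$. Their sum has trace $\lesssim E_0^2\rho$ and determinant $\gtrsim E_0^4\rho^2$, which gives properties 2 and 3.

*Passage to the next level.* Suppose that level $j$ is regular. By (6) and (15), a coordinate of $Z^n_{j\nu}$ belonging to $\lambda_i$ is a sum of independent centred uniform variables. Its variance is $\frac13(\Gamma^i_{j\nu}(n)\xi^\perp,\xi^\perp)$, where $\xi^\perp$ is $\xi_n^i$ turned through a right angle. For $l<n$, the variance of $y^n-y^l$ is at least the same expression with $\Gamma^i_{j\nu}(l)$ and $\xi_n^i-\xi_l^i$.

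Such a sum, with standard deviation $\sigma$, has a log-concave density. This density is at most $1/\sigma$ ([8], Lemma 5.5), so the modulus of the sum is below $\sigma/\Lambda$ with probability at most $2/\Lambda$. By Hoeffding's inequality, the modulus exceeds $\Lambda\sigma$ with probability at most $2e^{-\Lambda^2/6}$.

Each $\lambda_i$ has $K$ independent coordinates in each block, and $N^2(2/\Lambda)^K\to0$. Using (16), we conclude that with probability $1-o(1)$ all the following hold:

$$|Z^n_{j\nu}|_\infty\gtrsim E_j\sqrt\rho\,r_n\gtrsim E_j\qquad(n\text{ after period }k(\nu,j)), \tag{18}$$

$$|Y_j^n|_\infty\lesssim E_j\sqrt\rho\,r_n\qquad(a\le n\le b), \tag{19}$$

$$|Y_j^n-Y_j^l|_\infty\gtrsim E_j\sqrt\rho/r_l\qquad(l<n,\text{ both after period }k(j,j)). \tag{20}$$

Let $j<J$. By (19) we can choose $\Delta_{j+1}$, with $E_j\le\Delta_{j+1}\lesssim E_j\rho$, so that $|Y_j^n|_\infty\le\Delta_{j+1}$ on all the sets $\mathcal T'_k$.

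At a time $l$ active for level $j+1$, some gate of level $j$ is nonzero. By property 1, this time is after period $k(j,j)$. Also $|Y_j^l|_\infty\le2\Delta_{j+1}$. Hence (18) gives

$$r_l\lesssim\sqrt\rho\quad\text{at every time active for level }j+1, \tag{21}$$

whatever the value of $\delta_{j+1}$.

We can therefore choose $\delta_{j+1}$, with $E_j\lesssim\delta_{j+1}\le E_j$, so that the lower bound (20) exceeds $\delta_{j+1}$ at active times and the lower bound (18) exceeds $2\delta_{j+1}$. Both scales depend only on the deterministic bounds, not on the phases or shifts.

Level $j+1$ is then separated. The rest of property 1 is inherited from the gates. Property 3 follows from (21) and $\sum w_l^2\le2Q$. On $\mathcal T'_{k(\nu,j+1)}$ the last two factors of $A_{j+1,\nu}$ equal 1. The shift $t_{j+1}$ is independent of the preceding levels. So, with probability at least $0.9$, the first factor equals 1 on at least $0.9$ of the weight of each of these sets. Now (17) gives property 2.

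We have $E_j\sqrt Q\lesssim E_{j+1}\le E_j\sqrt Q$ and $N^{-8}\lesssim E_0\le1$, so the scales lie in the permitted range. With probability bounded away from zero, all levels are regular and (18) holds at level $J$. For $n\in\mathcal T_P$ it gives

$$|Y_J^n|_\infty\gtrsim E_J\gtrsim N^{-8+\varepsilon J/2}\ge N^{p+12}.$$

Hence $|Y_J^n|_\infty\ge N^{p+11}$. ∎

*Note.* Equation (4) describes a Stieltjes string. The estimate (11) is a weak form of the resolvent bounds used in localization theory, for example in [9].

**Theorem 1.** *For every $0<\varepsilon<1/2$ and $p\ge1$ there is $\eta>0$ with the following property. For all sufficiently large $\kappa$ there are $f\in\mathcal F(1/\kappa,1)$ and $x^0\ne x^*$ such that, with $N=\lfloor\kappa^{2/3-\varepsilon}\rfloor$, every $\kappa^\eta$-admissible sequence gives*

$$\min_{n\le N}\|x^n-x^*\|\ge\tfrac12\|x^0-x^*\|\qquad\text{or}\qquad\max_{n\le N}\|x^n-x^*\|\ge\kappa^p\|x^0-x^*\|.$$

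*In particular, suppose that a rule, possibly random, produces $\kappa^\eta$-admissible parameters and satisfies $\mathbb E\|x^n-x^*\|\le\kappa^{p-1}q^n\|x^0-x^*\|$ for all $n$ on this problem, where $0<q<1$. Then $1-q\le(p\ln\kappa)/N$.*

*Proof.* We have $m=N^{-3/2-\varepsilon}\ge1/\kappa$ and $N\ge\kappa^{1/10}$. Construct (13) with $10p+1$ in place of $p$, and take one tenth of the corresponding $\eta$. Form the direct sum of (13) and the function $mu^2$, the latter started at 1. The initial distance is $\sqrt2$, and (1) acts on the two summands separately. If $mS_N\le1/10$, Lemma 1 gives the first alternative. Otherwise Lemma 5 gives the second.

Under the assumed estimate, the second alternative has probability at most $N/\kappa\le1/2$. Hence $\kappa^{p-1}q^N\ge1/4$, and $1-q\le-\ln q\le(p\ln\kappa)/N$. ∎

For $m=0$ a large excursion can be made irreparable. This gives a bound on every sufficiently late iterate.

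**Theorem 2.** *There are a functional $f\in\mathcal F(0,1)$ on a separable Hilbert space and a point $x^0$ with $\|x^0-x^*\|=1$ having the following property. For every $\varepsilon>0$ there are $\eta>0$ and $N_0$ such that*

$$f(x^N)-f(x^*)\ge N^{-3/2-\varepsilon}$$

*for all $N\ge N_0$ and all $N^\eta$-admissible sequences $(\alpha_n,\beta_n)_{n<N}$.*

*Proof.* First fix $\varepsilon<1/2$ and $N$, and take $f$ from (13) with $p=11$. Put $B_k=N^{10}(1+k/N)$. For $X=(x,y)\in H\oplus L^2[0,1]$ and $0\le k\le N$, let

$$\ell_k(X)=\|x\|-\int_0^1y(t)\,dt-B_k,$$

$$F_k(X)=f(x)+\frac14\int_0^1t\,y(t)^2dt+\frac14\operatorname{dist}^2\big(X,\{\ell_k\le0\}\big).$$

The function $\ell_k$ is convex and $\sqrt2$-Lipschitz. Thus $F_k\in\mathcal F(0,1)$, with minimum value 0 at the origin. Normals to $\{\ell_k\le0\}$ are nonnegative multiples of $(e,-1)$ with $\|e\|\le1$. Consequently the $y$-component of the gradient of the last term is a constant function $-\varpi$, where $\varpi\ge\max(\ell_k,0)/4$. We start (1) at $(x^0,0)$.

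Suppose that $mS_N>1/10$. Choose $k$ so that none of the norms $\|x^0\|,\dots,\|x^{N-1}\|$ of the iterates for $f$ lies in $(B_k,B_{k+1}]$. By Lemma 5 there is a first index $n_1$ with $r:=\|x^{n_1}\|>B_k$, and a first index $n_2\in[n_1,N)$ with $\alpha_{n_2}\ge N^{-5}$. Up to time $n_1$ the iterates for $F_k$ are $(x^n,0)$. Therefore

$$\ell_k(X^{n_1-1})\le0,\qquad \ell_k(X^{n_1})\ge r/(3N).$$

For $n_1\le n\le n_2$, formula (3) gives

$$X^n=X^{n_1}+\tau_n(X^{n_1}-X^{n_1-1})+e_n,\qquad 0\le\tau_n\le N\Lambda,$$

with $\|e_n\|\le\Lambda N^{-3}\max_{n_1\le l\le n_2}\|X^l\|$. It follows that this maximum is at most $4N\Lambda r$, and so $\|e_n\|=o(r/N)$. By convexity of $\ell_k$ along the ray, $\ell_k(X^{n_2})\ge r/(4N)$.

The component $y^N(t)$ is a polynomial of degree at most $N$. All $\varpi_n$ are nonnegative, so (3) gives

$$y^N(0)\ge\alpha_{n_2}\varpi_{n_2}\ge N^4/16.$$

By A. A. Markov's inequality $\max|y'|\le2N^2\max|y|$ on $[0,1]$, we have $|y^N|\ge N^4/32$ on an interval of length $1/(4N^2)$. Hence $F_k(X^N)\ge cN^4$ for an absolute constant $c>0$.

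Replacing $F(X)$ by $d^2F(X/d)$, and $X^0$ by $dX^0$, preserves the class and multiplies all errors by $d^2$. Take the direct sum of $F_0,\dots,F_N$, each scaled with $d^2=1/(N+1)$, and of $mu^2$ started at 1. The initial distance is $\sqrt2$. By the preceding argument and Lemma 1, the error at time $N$ is at least $m/2$ for every $\Lambda$-admissible sequence.

Finally take the direct sum of these problems over $\varepsilon=1/i$, $i\ge3$, and over all sufficiently large $N=2^t$. Scale them with $d$ proportional to $1/(it)$, so that the total initial distance is 1. A run of any length can be extended to the next power of two by $\alpha_n=\beta_n=0$ without changing its last iterate. For each $i$ we thus obtain the bound $c_iN^{-3/2-1/i}/\log^2N$ for all large $N$. This implies the theorem. ∎

*Note.* For fixed $N$ the same conclusions hold, up to constant factors, in a sufficiently large finite dimension. Indeed, the admissible sequences form a compact set, so the trajectories for the restrictions of $f$ to an exhausting sequence of finite-dimensional subspaces converge uniformly. If longer steps $\alpha_n\le A$ are permitted, Theorem 2 applied to $f/A$ gives the bound $N^{-3/2-\varepsilon}/A$. Thus, with bounded momentum products, the rate $N^{-2}$ requires steps of length at least $N^{1/2-o(1)}$.

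## 2. A method attaining the exponents, the computational aspect

Again let $M=1$. Let $\tau_0,\tau_1,\dots$ be independent and uniform on $[1,2]$. Given $0<h\le1/4$ and numbers $1\le T_0\le T_1\le\cdots$, put $\alpha_0=\beta_0=0$ and

$$\alpha_n=h^2\tau_{n-1}\tau_n,\qquad \beta_n=\frac{\tau_n}{\tau_{n-1}}\cdot\frac{T_{n-1}-2h\tau_{n-1}}{T_n}. \tag{22}$$

The first factors in $\beta_n$ telescope, so this sequence is always 2-admissible. With $v^0=0$, the method takes the form

$$x^{n+1}=x^n+h\tau_nv^n,\qquad v^{n+1}=\frac{T_n-2h\tau_n}{T_{n+1}}\,v^n-h\tau_n\nabla f(x^{n+1}).$$

Below, all constants are absolute. We denote the law of $\tau_n$ by $\mathsf p$, and the integral of $\phi$ against a measure $\mu$ by $\mu(\phi)$.

**Lemma 6.** *Let $\mu$ be a signed measure on $[0,\infty)$ with total mass zero, whose variation has an exponential moment. Then $k-\mathsf p*k=\mu$ has a solution $k$ on $[0,\infty)$ whose variation also has an exponential moment.*

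*Proof.* We use Stone's decomposition ([10]; [11], Theorem VII.2.10). For a law on $[0,\infty)$ with a density and an exponential moment, the renewal measure equals Lebesgue measure on $[0,\infty)$ divided by the mean, plus a signed measure whose variation has an exponential moment. Put $k=\mu*\sum_{n\ge0}\mathsf p^{*n}$. The convolution of $\mu$ with Lebesgue measure has density $-\mu((s,\infty))$, which decreases exponentially. ∎

Put $F=f-f(x^*)$ and $\mathcal E(x,v)=F(x)+\|v\|^2$. Recall that $\|\nabla f\|^2\le2F$.

**Lemma 7.** *Let $f\in\mathcal F(0,1)$. There is a function $C(x,v)$ with*

$$C(x,v)=O(h)\mathcal E(x,v),\qquad C(x,v)-C(x,\tilde v)=O(h)\big(\mathcal E(x,v)^{1/2}+\|\tilde v\|\big)\|v-\tilde v\|,$$

*for which $G=F+\frac12\|v\|^2+C$ has the following property. If $\tau$ has law $\mathsf p$, $x'=x+h\tau v$ and $v'=v-h\tau\nabla f(x')$, then*

$$\mathbb E\,G(x',v')-G(x,v)=O(h^4)\,\mathcal E(x,v).$$

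*Proof.* Put $\phi(s)=f(x+hsv)$, $g_s=\nabla f(x+hsv)$ and $\gamma(s)=\|g_s\|^2$. The increment of $F+\frac12\|v\|^2$ is exactly

$$\phi(\tau)-\phi(0)-\tau\phi'(\tau)+\tfrac12h^2\tau^2\gamma(\tau).$$

The mean of the first three terms is $\mu_1(\phi)$, where

$$\mu_1(\phi)=2\int_1^2\phi(s)\,ds-\phi(0)+\phi(1)-2\phi(2).$$

We have $\mu_1(1)=\mu_1(s)=0$ and $\mu_1(s^2)=-\mathbb E\tau^2$. Let $k_1$ be given by Lemma 6 for $\mu_1$. Comparing moments gives $k_1(1)=0$ and $k_1(s)=\mathbb E\tau^2/(2\mathbb E\tau)$.

Let $\tilde\phi,\tilde\gamma$ be the corresponding functions for $(x',v')$. We have

$$x'+hsv'=x+h(\tau+s)v-h^2s\tau g_\tau,\qquad 2(g_\tau,g_{\tau+s})=\gamma(\tau)+\gamma(\tau+s)+O(h^2s^2)\|v\|^2.$$

The Lipschitz condition therefore gives

$$\tilde\phi(s)=\phi(\tau+s)-\tfrac12h^2s\tau\,[\gamma(\tau)+\gamma(\tau+s)]+O(h^4(1+s)^3)\mathcal E,$$

$$\tilde\gamma(s)=\gamma(\tau+s)+O(h^2(1+s)^2)\mathcal E .$$

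Define a second measure by

$$\mu_2(\gamma)=\tfrac12\mathbb E\Big[\tau^2\gamma(\tau)-\tau\int s\,[\gamma(\tau)+\gamma(\tau+s)]\,k_1(ds)\Big].$$

Its mass is $\frac12\mathbb E\tau^2-k_1(s)\mathbb E\tau=0$. Let $k_2$ be given by Lemma 6 for $\mu_2$, and put $C=k_1(\phi)+h^2k_2(\gamma)$. The mean increment of $G$ is

$$(\mu_1+\mathsf p*k_1-k_1)(\phi)+h^2(\mu_2+\mathsf p*k_2-k_2)(\gamma)+O(h^4)\mathcal E=O(h^4)\mathcal E.$$

The two bounds on $C$ follow from $k_1(1)=0$ and $\|g_s\|\le\|g_0\|+hs\|v\|$. ∎

**Theorem 3.** *There are absolute constants $c_0,c,C_0>0$ such that method (1), (22) has the following properties, for every initial point.*

(a) *If $f\in\mathcal F(1/\kappa,1)$, $T_n=\sqrt\kappa$ and $h=c_0\kappa^{-1/6}$, then for all $n$*

$$\mathbb E\,F(x^n)\le C_0(1-c\kappa^{-2/3})^nF(x^0).$$

(b) *If $f\in\mathcal F(0,1)$, $h=c_0N^{-1/4}$ and $T_n=1+nh/4$, then*

$$\mathbb E\,F(x^N)\le C_0N^{-3/2}\|x^0-x^*\|^2 .$$

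*Proof.* Put $z=x-x^*$ and

$$V=T^2G(x,v)+T(z,v)+\|z\|^2 .$$

For small $h$ we have $G\ge0$ and $V\ge T^2\mathcal E/8$. Consider one step from $(x,v,T)$ to $(x_+,v_+,T_+)$. Here $T_+=T+dh$, where $d=0$ in (a) and $d=1/4$ in (b).

In the notation of Lemma 7, $x_+=x'$ and $v_+=v'-(2\tau+d)hv/T_+$. Hence

$$\mathbb E\,G_+-G=-\frac{(3+d)h}{T_+}\|v\|^2+O\Big(h^4+\frac{h^2}{T_+}\Big)\mathcal E.$$

The increment of $T(z,v)+\|z\|^2$ is exactly

$$(Th\tau-h^2\tau^2)\|v\|^2-T_+h\tau\,(z_+,\nabla f(x_+)).$$

By convexity, $(z_+,\nabla f(x_+))\ge F(x_+)=F(x)+O(h)\mathcal E$. Since $T_+^2-T^2\le2dhT_+$, we obtain

$$\mathbb E\,V_+-V\le T_+h\Big[-\big(\tfrac32-2d\big)F-\tfrac32\|v\|^2+O(h+T_+h^3)\mathcal E\Big].$$

In (a), and for the first $N$ steps in (b), we have $h+T_+h^3=O(c_0)$. For small $c_0$ the right side is therefore at most $-\frac12T_+h\mathcal E$.

In (a), $\|z\|^2\le2T^2F$, so $V=O(T^2)\mathcal E$. Each step thus reduces the mean of $V$ by a fraction of order at least $h/T=c_0\kappa^{-2/3}$. Initially $V=O(T^2)F(x^0)$, which proves (a).

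In (b) the mean of $V$ does not increase, initially $V=O(1)\|x^0-x^*\|^2$, and $T_N^2\ge c_0^2N^{3/2}/16$. This proves (b). ∎

Part (a) gives an estimate for the distance with a prefactor of order $\sqrt\kappa$, so it matches Theorem 1. Part (b) matches Theorem 2.

Let us compare the costs. Up to logarithms, the nonlocal number of iterations has order $\kappa$ for (1) with constant parameters, $\kappa^{2/3}$ for the schedule (22), and $\kappa^{1/2}$ for Nesterov's method. A step of (22) needs one gradient and one random number. By Theorem 1, no further work spent on choosing admissible parameters improves the exponent $2/3$ in estimates with a polynomial prefactor. We have not optimized the constants or tested (22) numerically.

The restrictions (2) are used in an essential way. The bound on momentum products keeps successive iterates apart, so that they can lie in different cells. The theorems do not determine the best rate when these products are unbounded, or for very long steps such as those of [12]. We also do not know whether the exponents can be attained with all $\beta_n\le1$, or what they are in a fixed small dimension.
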